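\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\col}{\operatorname{col}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\Kinf}{\mathcal K_\infty}
\newcommand{\EE}{\mathcal E}
\newcommand{\FF}{\mathcal F}
\newcommand{\II}{\mathcal I}
\newcommand{\OO}{\mathcal O}
\newcommand{\DD}{\mathscr D}
\newcommand{\bx}{\mathbf x}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks[1]

\begin{document}
\title{Global Normal Forms and Product Structure in Square Nonlinear MIMO Systems}
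\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recent theorem gives a smooth global section of the output-derivative map of a square nonlinear system, assuming a globally regular inversion algorithm and a uniform state bound. We show that this map is in fact a trivial fiber bundle, and we derive that fact from a normal form theorem that needs no inversion algorithm. The theorem applies to smooth square systems on Euclidean space, not necessarily affine in the input, under two conditions. Each input derivative is bounded in terms of the state and output derivatives, with a fixed loss of order, and the state cannot escape in finite time while the output extends smoothly. These conditions are necessary and sufficient for a global normal form in which the output is free and its derivatives drive forward complete internal dynamics on a contractible manifold. If weak uniform zero-state detectability also holds, that manifold is Euclidean and a smooth dynamic state feedback achieves global asymptotic stability. Without detectability, every trivial bundle map between Euclidean spaces occurs as an output-derivative map, so the bundle conclusion is exact.
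\end{abstract}
\begin{IEEEkeywords}
Nonlinear systems, multivariable systems, inversion, normal forms, zero dynamics, fiber bundles.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{uch} of nonlinear feedback design begins by splitting a plant into an output part, which the input can shape at will, and internal dynamics driven by that part. A global design needs the splitting to hold on the whole state space. Every value of the output coordinates must be attained, and the states attaining it must be described by one set of internal coordinates.

Inversion algorithms \cite{Silverman,Hirschorn,Singh,DGM} produce such splittings locally, under constant rank conditions. The classical global normal forms \cite{BI,SIT} combine rank conditions with completeness of certain auxiliary vector fields. For plants already in a global normal form with trivial zero dynamics and triangular multipliers, the output coordinates determine the entire state \cite{Wang}. Output-input stability \cite{LMS} was introduced to replace structural hypotheses by estimates. Its use for multivariable stabilization \cite{Liberzon} nevertheless assumes a globally regular inversion algorithm and surjectivity of an output-derivative map $T$.

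The closest result to ours is due to Liu \cite[Th.~2]{Liu}. For input-affine plants with a globally regular inversion algorithm, fixed row selection, and a state bound uniform over inputs, it shows that $T$ is a submersion with a smooth global section. This settles the surjectivity question within that framework. When internal dynamics are present, however, a section selects only one state in each fiber. It does not show that the fibers are connected or mutually diffeomorphic, and it gives no internal coordinates.

We strengthen the conclusion of that theorem and weaken all of its hypotheses. The plant is smooth and square, and may be nonlinear in the input. We assume that the input derivatives are bounded in terms of the state and output derivatives, with a fixed loss of order, and that no trajectory escapes in finite time with a smoothly extendable output. Theorem~\ref{thm:normal} shows that these two conditions are equivalent to a global normal form with forward complete internal dynamics. No rank condition is imposed, and the plant need not be left invertible. In the setting of \cite{Liu}, it follows that $T$ is a trivial bundle with contractible fiber. Under weak uniform zero-state detectability, $T$ can be completed to a global coordinate system on $\R^n$.

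The proof has two parts. The first derives constant rank from the estimates. The Jacobian of the output derivatives with respect to the input derivatives has entries that are polynomial in the order of differentiation, so information at high orders passes to all orders. Such derivative arrays are standard for differential-algebraic equations, where constant rank is part of the definition of the differentiation index \cite{ELM} and, in the linear case, follows from solvability \cite{Campbell}. The second part turns reference lifting, as used in \cite{Liu}, into a product structure. Lifts exist only forward in time, so they embed one fiber in another without being onto. We repair this by flowing briefly backward and deforming the reference through the zero jet. The resulting isotopy places any compact set inside a product chart. This use of isotopies is in the spirit of Meigniez \cite{Meigniez}, and the charts are glued by a device of del Hoyo \cite{delHoyo}.

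The hypotheses appear in Section~\ref{sec:setting} and the results in Section~\ref{sec:main}. Section~\ref{sec:extended} constructs an extended state, and Section~\ref{sec:geometry} proves the geometric theorems. Feedback design is treated in Section~\ref{sec:feedback}. The examples of Section~\ref{sec:examples} show that each improvement is strict.

\noindent\textit{Notation.} Smooth means $C^\infty$. Manifolds are smooth, Hausdorff, second countable, and without boundary. A map is proper if preimages of compact sets are compact. We write $\col$ for stacking, $D$ for the differential, $L_A$ for the Lie derivative along $A$, and $\exp Y$ for the time-one flow of a vector field $Y$. For a signal $y$, put $j^ky\triangleq\col(y,\dot y,\ldots,y^{(k)})$ and $\|y\|_{[0,t]}\triangleq\sup_{[0,t]}|y|$. The corank of a square matrix is the dimension of its kernel, and $M^+$ is the Moore--Penrose inverse, which is smooth on smooth families of constant rank. The classes $\Kinf$ and $\KL$ have their usual meaning. A smooth map $T:\mathcal M\to\R^d$ is a \emph{trivial bundle} with fiber $Z$ if some diffeomorphism $\Psi:Z\times\R^d\to\mathcal M$ satisfies $T(\Psi(z,b))=b$.

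\section{System Description and Assumptions}\label{sec:setting}
\subsection{System and derivative arrays}
The plant is
\begin{equation}\label{eq:plant}
 \dot x=f(x,u),\qquad y=h(x,u),
\end{equation}
with $x\in\R^n$, $u,y\in\R^m$, and smooth $f,h$. A \emph{trajectory} is a smooth triple $(x,u,y)$ satisfying \eqref{eq:plant} on a nondegenerate interval.

Let $u_0,u_1,\ldots\in\R^m$ be independent variables representing $u,\dot u,\ldots$. For a smooth function $\varphi$ of $x$ and finitely many of these variables, put
\[
 \DD\varphi\triangleq D_x\varphi\,f(x,u_0)+\sum_{i\ge0}D_{u_i}\varphi\,u_{i+1}.
\]
Define $h_0\triangleq h(x,u_0)$ and $h_{i+1}\triangleq\DD h_i$. Then $h_i$ depends only on $(x,u_0,\ldots,u_i)$, and $y^{(i)}=h_i(x,j^iu)$ along trajectories. Polynomial inputs show that every finite list $(x,u_0,\ldots,u_k)$ is attained by a trajectory.

For integers $s\ge1$ and $j\ge0$, define
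\[
 M_s(j)\triangleq\frac{\partial(h_j,\ldots,h_{j+s-1})}{\partial(u_j,\ldots,u_{j+s-1})}.
\]
This is a block lower triangular matrix of size $ms\times ms$. Its blocks, and those of the vectors it acts on, are numbered from zero.

\subsection{Input bounds}
\begin{assumption}\label{ass:input}
There is an integer $K\ge1$ with the following property. For all $k\ge0$ and $R\ge0$ there is a finite $\Omega_k(R)$ such that every trajectory satisfies
\[
 |u^{(k)}(t)|\le\Omega_k(R)\quad\text{whenever}\quad |x(t)|+|j^{k+K}y(t)|\le R.
\]
\end{assumption}

The case $k=0$ is a pointwise form of the input-bounding property of \cite{Liberzon}. The assumption holds whenever the plant has a smooth left inverse
\begin{equation}\label{eq:leftinverse}
 u=\mathcal U(x,j^Ky),
\end{equation}
as one sees by differentiating \eqref{eq:leftinverse}. Remark~\ref{rem:finite} shows that finitely many of the bounds suffice.

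\begin{lemma}\label{lem:rank}
(i) The entries of $M_s(j)$ are polynomials in $j$ whose coefficients are smooth functions of $(x,u_0,\ldots,u_{s-1})$. In particular, for $j\ge s$, the vector $\col(h_j,\ldots,h_{j+s-1})$ is affine in $(u_j,\ldots,u_{j+s-1})$.

(ii) Under Assumption~\ref{ass:input}, there is an integer $d\ge0$ such that the matrices $M_s(0)$, $s\ge K$, and $M_K(j)$, $j\ge0$, have corank $d$ at every point. Moreover, $M_{K+1}(0)\delta=0$ implies $\delta_0=0$.
\end{lemma}

Appendix~\ref{app:rank} contains the proof. The integer $d$ plays the role of the total relative degree.

\subsection{Absence of hidden escape}
\begin{assumption}\label{ass:escape}
If a trajectory is defined on $[0,\tau)$ with $\tau<\infty$, and its output is the restriction of a smooth map $\R\to\R^m$, then its state is bounded on $[0,\tau)$.
\end{assumption}

This condition concerns one trajectory at a time. It follows from the \emph{uniform state bound} of \cite[Assumption~3]{Liu}. That bound requires, for one finite $N$, that $|x(t)|$ be bounded on each finite horizon in terms of bounds on $|x(0)|$ and $\|j^Ny\|_{[0,t]}$, uniformly over inputs. Both conditions follow from weak uniform zero-state detectability \cite{LMS}, which asks for $N\ge0$, $\beta\in\KL$, and $\gamma\in\Kinf$ such that every trajectory on $[0,t]$ satisfies
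\begin{equation}\label{eq:WUD}
 |x(t)|\le\beta(|x(0)|,t)+\gamma(\|j^Ny\|_{[0,t]}).
\end{equation}

\subsection{Regularly invertible plants}\label{sec:regular}
We call an input-affine plant with output $y=h(x)$ \emph{regularly invertible} if it satisfies Assumptions~1 and~2 of \cite{Liu}. These require the inversion algorithm to have constant rank and a fixed row selection at every stage, and to reach rank $m$ at a stage $K$. The outputs then split into groups $y_{[k]}\in\R^{m_k}$, $1\le k\le K$. Put $d_0\triangleq\sum_kkm_k$. For the comparison with \cite{Liu} we use two facts proved there.

First, \eqref{eq:leftinverse} holds for a globally smooth $\mathcal U$, and each $y_{[k]}^{(l)}$ with $l<k$ is a globally smooth function of $x$ and of the derivatives $y_{[j]}^{(r)}$ with $j\le r\le l$ \cite[Lemma~1]{Liu}.

Second, consider a \emph{homogeneous assignment}, that is, a linear equation with constant coefficients expressing each $y_{[k]}^{(k)}$ through the lower derivatives of $y_{[k]}$. Write these equations in companion form as $\dot b=Ab$, $y=Cb$, with $b\in\R^{d_0}$. There are a smooth feedback $\alpha$ and a smooth \emph{output-derivative map} $T:\R^n\to\R^{d_0}$ with $DT(x)f(x,\alpha(x))=AT(x)$ and $h=CT$ \cite[Lemma~3]{Liu}.

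\section{Main Results}\label{sec:main}
\subsection{Global normal forms}
We write $\xi=\col(\xi_0,\ldots,\xi_{K-1})\in\R^{mK}$ for a value of $j^{K-1}y$ and $v\in\R^m$ for a value of $y^{(K)}$.

\begin{definition}\label{def:normal}
A \emph{global normal form of order $K$} consists of a manifold $Z$, smooth maps $X:Z\times\R^{mK}\to\R^n$ and $U:Z\times\R^{m(K+1)}\to\R^m$, and a smooth family of vector fields $g(\cdot,\xi,v)$ on $Z$, with two properties.

(i) The map $(z,\xi)\mapsto(X(z,\xi),\xi)$ is a proper immersion.

(ii) On every interval, the formulas
\begin{equation}\label{eq:param}
 x=X(z,j^{K-1}y),\qquad u=U(z,j^Ky)
\end{equation}
define a bijection onto the trajectories of \eqref{eq:plant} from the smooth pairs $(z,y)$ that satisfy
\begin{equation}\label{eq:internal}
 \dot z=g(z,j^Ky).
\end{equation}
The normal form is \emph{complete} if \eqref{eq:internal} is forward complete for every smooth $y:\R\to\R^m$.
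\end{definition}

In a global normal form the output is unconstrained, and all compatibility conditions between state and output are absorbed into $X$.

\begin{theorem}\label{thm:normal}
The plant \eqref{eq:plant} has a complete global normal form of order $K$ if and only if Assumption~\ref{ass:input} holds with this $K$ and Assumption~\ref{ass:escape} holds. In that case $d\le n$, and $Z$ can be taken to be contractible of dimension $n-d$.
\end{theorem}

Detectability corresponds to a Euclidean internal manifold with stable internal dynamics.

\begin{theorem}\label{thm:detect}
Suppose Assumption~\ref{ass:input} holds. Then the plant is weakly uniformly zero-state detectable if and only if it has a complete global normal form of order $K$ such that $Z=\R^{n-d}$, $X(z,0)=0$ exactly when $z=0$, and the solutions of \eqref{eq:internal} satisfy
\begin{equation}\label{eq:ISS}
 |z(t)|\le\beta_1(|z(0)|,t)+\gamma_1(\|j^\nu y\|_{[0,t]})
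\end{equation}
for some $\nu\ge K-1$, $\beta_1\in\KL$, and $\gamma_1\in\Kinf$. Given \eqref{eq:WUD}, one can take $\nu=\max\{N,K-1\}$ and arrange that $|X(0,\xi)|\le\gamma(c|\xi|)$ for a constant $c$.
\end{theorem}

\subsection{Product structure of output-derivative maps}
An \emph{output assignment of order $\ell$} consists of smooth maps $\alpha:\R^n\to\R^m$, $T:\R^n\to\R^\ell$, $A:\R^\ell\to\R^\ell$, and $C:\R^\ell\to\R^m$ satisfying
\[
 DT(x)f(x,\alpha(x))=A(T(x)),\quad h(x,\alpha(x))=C(T(x)).
\]
Thus the feedback $u=\alpha(x)$ makes $b=T(x)$ obey $\dot b=A(b)$, $y=C(b)$. The maps $A$ and $C$ may be nonlinear. Put
\[
 \omega\triangleq\col(C,L_AC,\ldots,L_A^{K-1}C):\R^\ell\to\R^{mK}.
\]

\begin{theorem}\label{thm:product}
Suppose Assumption~\ref{ass:input} holds. Every output assignment has order $\ell\ge d$, and $T$ is a submersion if $\ell=d$.

Suppose also that Assumption~\ref{ass:escape} holds, and take the normal form constructed for Theorem~\ref{thm:normal} or~\ref{thm:detect}. For every output assignment of order $d$, the map
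\[
 \Psi_T:Z\times\R^d\to\R^n,\qquad \Psi_T(z,b)\triangleq X(z,\omega(b)),
\]
is a diffeomorphism with $T(\Psi_T(z,b))=b$. In these coordinates the closed loop is the cascade
\begin{equation}\label{eq:cascade}
 \dot z=g\bigl(z,\omega(b),L_A^KC(b)\bigr),\qquad\dot b=A(b).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:regular}
Let the plant be regularly invertible and satisfy Assumption~\ref{ass:escape}, as it does under the uniform state bound. Then $d=d_0$, and the output-derivative map $T$ of every homogeneous assignment is a trivial bundle. Its fiber is contractible and is the same for all assignments.

If \eqref{eq:WUD} holds, there is a smooth $\zeta:\R^n\to\R^{n-d}$ such that $(\zeta,T)$ is a diffeomorphism of $\R^n$ fixing the origin. The section $R$ of $T$ defined by $\zeta\circ R=0$ satisfies $|R(b)|\le\gamma(c|b|)$ for a constant $c$.
\end{corollary}

\begin{remark}
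Corollary~\ref{cor:regular} recovers the surjectivity, section, and diffeomorphism statements of \cite[Th.~2]{Liu}. Each map $\Psi_T(z,\cdot)$ is a properly embedded global section, and these sections partition the state space. If $d=n$, then $Z$ is a point and $T$ is a diffeomorphism.
\end{remark}

Nothing further can be said about $T$ under the hypotheses of \cite{Liu}.

\begin{proposition}\label{prop:sharp}
Let $1\le d\le n$. A smooth map $T:\R^n\to\R^d$ is the output-derivative map of some regularly invertible plant with the uniform state bound if and only if it is a trivial bundle.
\end{proposition}

\subsection{Dynamic feedback}
Outside the regularly invertible class we do not assert that a static assignment of order $d$ exists. A dynamic feedback is always available, and it needs no special initialization.

\begin{corollary}\label{cor:feedback}
Under Assumptions~\ref{ass:input} and~\ref{ass:escape}, there are a smooth controller
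\[
 \dot w=F_{\rm c}(x,w,v),\quad u=H_{\rm c}(x,w,v),\quad w\in\R^{2mK-d},
\]
and a diffeomorphism $(x,w)\mapsto(z,\xi,\eta)$ onto $Z\times\R^{mK}\times\R^{mK}$ that transforms the closed loop into
\begin{equation}\label{eq:closed}
\begin{gathered}
 \dot z=g(z,\xi,v),\qquad\dot\eta=-\eta,\qquad y=\xi_0,\\
 \dot\xi=\col(\xi_1,\ldots,\xi_{K-1},v).
\end{gathered}
\end{equation}
Let the feedback $v=\Gamma\xi$ make the $\xi$-equation Hurwitz. For every smooth $y_d:\R\to\R^m$ and every initial condition, the choice $v=y_d^{(K)}+\Gamma(\xi-j^{K-1}y_d)$ gives a solution on $[0,\infty)$ with $y-y_d\to0$ exponentially. If \eqref{eq:WUD} holds and $y_d=0$, the closed loop has a globally asymptotically stable equilibrium at which $x=0$.
\end{corollary}

\section{The Extended State}\label{sec:extended}
Only Assumption~\ref{ass:input} is in force in this section.

\subsection{A system over a chain of integrators}
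\begin{lemma}\label{lem:extended}
There are a contractible manifold $\EE$ of dimension $n+mK-d$, a proper immersion
\[
 \iota=(\bx,\pi):\EE\to\R^n\times\R^{mK},
\]
a smooth map $\widehat U:\EE\times\R^m\to\R^m$, and a smooth family of vector fields $W(\cdot,v)$ on $\EE$ such that, with $\pi=\col(\pi_0,\ldots,\pi_{K-1})$,
\begin{equation}\label{eq:W}
\begin{aligned}
 D\bx(p)W(p,v)&=f(\bx(p),\widehat U(p,v)),\\
 D\pi(p)W(p,v)&=\col(\pi_1(p),\ldots,\pi_{K-1}(p),v).
\end{aligned}
\end{equation}
On every interval, the formulas
\begin{equation}\label{eq:correspondence}
 x=\bx(p),\qquad u=\widehat U(p,v),\qquad y=\pi_0(p)
\end{equation}
define a bijection from the smooth solutions $(p,v)$ of $\dot p=W(p,v)$ onto the trajectories of \eqref{eq:plant}. The point $p(t)$ is a fixed smooth function of $(x(t),j^{2K-1}u(t))$. Finally, there is a diffeomorphism $\EE\times\R^{mK}\to\R^n\times\R^{2mK-d}$ whose first component is $\bx(p)$.
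\end{lemma}

We call $p(t)$ the \emph{extended state} of the trajectory. The proof uses the following standard construction, which reappears in Section~\ref{sec:geometry}. Let $\varpi:\mathcal M\to\R^q$ be smooth, and let $Y_c$, $c\in\R^q$, be complete vector fields that are linear in $c$ and satisfy $D\varpi\,Y_c=c$. Then
\begin{equation}\label{eq:transport}
 \varpi^{-1}(0)\times\R^q\to\mathcal M,\qquad(p,c)\mapsto(\exp Y_c)(p),
\end{equation}
is a diffeomorphism that takes $\varpi$ to the second projection. Its inverse is $p\mapsto((\exp Y_{-\varpi(p)})(p),\varpi(p))$.

\subsection{Proof of Lemma~\ref{lem:extended}}
\begin{proof}
\emph{An affine bundle.} Put $a\triangleq(u_0,\ldots,u_{K-1})$ and $a^+\triangleq(u_K,\ldots,u_{2K-1})$. By Lemma~\ref{lem:rank},
\begin{align*}
 \col(h_0,\ldots,h_{K-1})&=H(x,a),\\
 \col(h_K,\ldots,h_{2K-1})&=\phi(x,a)+B(x,a)a^+,
\end{align*}
where $H$ and $\phi$ are smooth and $B=M_K(K)$ has constant rank $mK-d$. Hence
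\[
 \FF\triangleq\{(x,a,\eta):\eta-\phi(x,a)\in\im B(x,a)\}
\]
is a closed submanifold of $\R^{n+2mK}$ and an affine bundle of rank $mK-d$ over $\R^{n+mK}$. Vector bundles over Euclidean space are trivial, so $\FF$ is diffeomorphic to $\R^n\times\R^{2mK-d}$ by a map that preserves $x$. Define
\begin{align*}
 \sigma(x,a,a^+)&\triangleq(x,a,\phi(x,a)+B(x,a)a^+)\in\FF,\\
 \II(x,a,\eta)&\triangleq(x,H(x,a),\eta)\in\R^n\times\R^{2mK}.
\end{align*}
The map $\sigma$ is onto $\FF$, and $\II\circ\sigma=(x,h_0,\ldots,h_{2K-1})$ has rank $n+2mK-d=\dim\FF$. Thus $\II$ is an immersion of $\FF$. The bounds of Assumption~\ref{ass:input} with $k<K$ show that $a$ is bounded wherever $\II$ is bounded on $\FF$. As $\FF$ is closed, $\II$ is proper.

\emph{The higher output derivatives are free.} Block triangularity gives $\im M_{2K}(0)\subset\im M_K(0)\times\R^{mK}$. Both spaces have dimension $2mK-d$, so they coincide. Therefore, for each $c\in\R^{mK}$, there is a unique smooth vector field $Y_c$ on $\FF$ with $D\II\,Y_c=(0,0,c)$. It is linear in $c$. Along its integral curves $\II$ moves on a straight line at constant speed, so properness makes $Y_c$ complete.

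Apply \eqref{eq:transport} to the function $\eta$ on $\FF$, and put $\EE\triangleq\{\eta=0\}\subset\FF$. This identifies $\FF$ with $\EE\times\R^{mK}$ in such a way that
\[
 \II(p,\eta)=(\iota(p),\eta),\qquad\iota\triangleq(x,H)|_\EE.
\]
The map $\iota$ is a proper immersion. The manifold $\EE$ has the stated dimension and is contractible, and the last assertion of the lemma holds. Injectivity of $D\II$ shows that $Y_c=(0,c)$ in the product coordinates.

\emph{The input.} Regard $u_0$ as a smooth function on $\FF$. Let $c\in\R^{mK}$ have zero first block. At a point $(x,a,a^+)$, choose $\delta$ with $M_{2K}(0)\delta=(0,c)$. Then $D\sigma\,(0,\delta)=Y_c$, because both vectors have the same image under $D\II$. The first $K+1$ block rows give $M_{K+1}(0)\col(\delta_0,\ldots,\delta_K)=0$, so $\delta_0=0$ by Lemma~\ref{lem:rank}. Hence $u_0$ is constant along $Y_c$. It therefore depends on $\eta$ only through the first block $\eta_0$, and we write $u_0=\widehat U(p,\eta_0)$.

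\emph{The dynamics.} A trajectory defines the curve
\[
 \sigma(x,j^{2K-1}u)=\bigl(x,j^{K-1}u,\col(y^{(K)},\ldots,y^{(2K-1)})\bigr)
\]
in $\FF$. Let $p(t)$ be its $\EE$-component, and put $v\triangleq y^{(K)}$. Then $\iota(p)=(x,j^{K-1}y)$, and \eqref{eq:correspondence} holds. Every point of $\FF$ lies on such a curve. It follows that
\[
 h(\bx(p),\widehat U(p,v))=\pi_0(p)
\]
for all $(p,v)$, and that the stacked right sides of \eqref{eq:W} lie in $\im D\iota(p)$. Since $\iota$ is an immersion, \eqref{eq:W} defines a unique smooth $W$. The curve $p(t)$ of any trajectory solves $\dot p=W(p,v)$.

Conversely, let $(p,v)$ be a smooth solution. By \eqref{eq:W} and the last display, \eqref{eq:correspondence} defines a trajectory with $j^{K-1}y=\pi(p)$ and $y^{(K)}=v$. It remains to check that $p$ is its extended state. Fix $t_0$, and choose a second trajectory whose point in $\FF$ at time $t_0$ is $(p(t_0),j^{K-1}v(t_0))$. Differentiating $u=\widehat U(p,v)$ along $\dot p=W(p,v)$ expresses $j^{K-1}u$ as a fixed function of $(p,j^{K-1}v)$. This formula applies to both trajectories, so they have the same $x$, $j^{K-1}u$, and $j^{K-1}y^{(K)}$ at $t_0$. They thus define the same point of $\FF$, whose $\EE$-component is $p(t_0)$.
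\end{proof}

\section{Product Structure and Global Geometry}\label{sec:geometry}
Subsections A--C show that $\pi$ is a trivial bundle. Subsections D and E deduce the theorems.

\subsection{Reference flows}
For a smooth reference $r:\R\to\R^m$, let $\Phi^r_{t,s}$ be the local flow of $\dot p=W(p,r^{(K)}(t))$ from time $s$ to time $t$. It is an open embedding of its domain. By \eqref{eq:W},
\begin{equation}\label{eq:track}
 \pi(p)=j^{K-1}r(s)\ \Longrightarrow\ \pi(\Phi^r_{t,s}(p))=j^{K-1}r(t).
\end{equation}
For $\xi\in\R^{mK}$ put $r_\xi(t)\triangleq\sum_{l<K}\xi_lt^l/l!$, and let $\varphi_t$ be the local flow of $W(\cdot,0)$. Since $r_\xi^{(K)}=0$, we have $\Phi^{r_\xi}_{t,s}=\varphi_{t-s}$ for every $\xi$.

\begin{lemma}\label{lem:flows}
Under Assumption~\ref{ass:input}, $\pi$ is a submersion, and hence $d\le n$. If Assumption~\ref{ass:escape} also holds, then $\Phi^r_{t,s}$ is defined on all of $\EE$ whenever $t\ge s$.
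\end{lemma}
\begin{proof}
The first part adapts the local argument of \cite[Sec.~V-B]{Liu}. Given $p$, put $\xi=\pi(p)$ and choose $\epsilon>0$ such that $\varphi_{-\epsilon}(p)$ is defined. Let $\chi$ be smooth, zero near $-\epsilon$, and one near $0$. The map
\[
 c\mapsto\Phi^{r_\xi+\chi r_c}_{0,-\epsilon}(\varphi_{-\epsilon}(p))
\]
is defined and smooth for small $c\in\R^{mK}$, and it sends $0$ to $p$. By \eqref{eq:track}, its composition with $\pi$ is $c\mapsto\xi+c$. Thus $D\pi(p)$ is onto.

For the second part, suppose a solution has a finite maximal forward time. The corresponding plant output satisfies $y^{(K)}=r^{(K)}$, so it extends smoothly to $\R$. By Assumption~\ref{ass:escape} and time invariance, $\iota(p(t))=(x(t),j^{K-1}y(t))$ is bounded. Properness confines $p(t)$ to a compact set, which contradicts maximality.
\end{proof}

\subsection{Product charts containing a compact set}
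Let $Z\triangleq\pi^{-1}(0)$. A \emph{product chart} is a smooth open embedding $\Lambda:Z\times\R^{mK}\to\EE$ with $\pi(\Lambda(z,\xi))=\xi$. To recognize open embeddings we use a simple fact. Suppose two manifolds of equal dimension have submersions to $\R^{mK}$, and a smooth map between them commutes with these submersions. If the map is an injective immersion on each fiber, then it is injective with invertible differential, and so it is an open embedding.

\begin{lemma}\label{lem:charts}
Under Assumptions~\ref{ass:input} and~\ref{ass:escape}, every compact set $Q\subset\EE$ lies in the image of a product chart.
\end{lemma}
\begin{proof}
Choose $\epsilon>0$ and an open set $O\supset Q$ on which $\varphi_{-2\epsilon}$ is defined. Let $\psi$ be smooth, compactly supported in $(-2\epsilon,0)$, and equal to one near $-\epsilon$. Consider the references
\[
 r_{\xi,s}\triangleq(1-s\psi)r_\xi,\qquad s\in\R.
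\]
They agree with $r_\xi$ near $-2\epsilon$ and near $0$, and $r_{\xi,1}$ vanishes near $-\epsilon$. For $p\in O$ and $z\in Z$, define
\begin{align*}
 \Theta_s(p)&\triangleq\Phi^{r_{\pi(p),s}}_{0,-2\epsilon}(\varphi_{-2\epsilon}(p)),\\
 \Lambda(z,\xi)&\triangleq\Phi^{r_{\xi,1}}_{0,-\epsilon}(z).
\end{align*}
These maps exist by Lemma~\ref{lem:flows} and are smooth in all arguments. Property \eqref{eq:track} gives $\pi\circ\Theta_s=\pi$ and $\pi(\Lambda(z,\xi))=\xi$. On a fixed fiber the reference is fixed, so each map is there a restriction of a composition of flow maps. Thus every $\Theta_s$ is an open embedding, and $\Lambda$ is a product chart.

The map $\Theta_0$ is the inclusion of $O$. The solution defining $\Theta_1(p)$ lies in $Z$ at time $-\epsilon$, and therefore
\begin{equation}\label{eq:inside}
 \Theta_1(O)\subset\im\Lambda.
\end{equation}

We now extend this isotopy by the usual method \cite[Ch.~8]{Hirsch}. The map $(s,p)\mapsto(s,\Theta_s(p))$ is an open embedding of $\R\times O$ in $\R\times\EE$. On its image define a time-dependent vector field by $V(s,\Theta_s(p))\triangleq\partial_s\Theta_s(p)$. It satisfies $D\pi\,V=0$. Multiply $V$ by a smooth function that has compact support in this image and equals one on the image of $[0,1]\times Q$, and extend by zero. The flow of the resulting field from $s=0$ to $s=1$ is a diffeomorphism $\Xi$ of $\EE$ with $\pi\circ\Xi=\pi$ and $\Xi=\Theta_1$ on $Q$. By \eqref{eq:inside}, the product chart $\Xi^{-1}\circ\Lambda$ has $Q$ in its image.
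\end{proof}

\subsection{Gluing the charts}
\begin{lemma}\label{lem:glue}
Under Assumptions~\ref{ass:input} and~\ref{ass:escape}, $\pi$ is a trivial bundle with fiber $Z$.
\end{lemma}
\begin{proof}
Following the idea of \cite{delHoyo}, we construct vector fields that are tangent to a sequence of disjoint walls. Let $Q_1\subset Q_2\subset\cdots$ be compact sets with union $\EE$, and put $\OO_0=\emptyset$. Lemma~\ref{lem:charts} lets us choose inductively a product chart $\Lambda_i$, a relatively compact open set $Z_i\subset Z$, and an open ball $B_i\subset\R^{mK}$ about $0$ of radius at least $i$, such that
\[
 \OO_i\triangleq\Lambda_i(Z_i\times B_i)\supset Q_i\cup\overline{\OO}_{i-1}.
\]
The closure $\overline{\OO}_i=\Lambda_i(\overline Z_i\times\overline B_i)$ is compact. The wall $S_i\triangleq\Lambda_i(\partial Z_i\times\overline B_i)$ lies in $\overline{\OO}_i\setminus\OO_i$. Hence the walls are compact, pairwise disjoint, and locally finite. The sets
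\[
 \im\Lambda_i\setminus\bigcup_{j\ne i}S_j
\]
form an open cover of $\EE$. Take a subordinate partition of unity $\{\lambda_i\}$, and put
\[
 Y_c\triangleq\sum_i\lambda_i\,(\Lambda_i)_*(0,c),\qquad c\in\R^{mK},
\]
where $(\Lambda_i)_*(0,c)$ is the image of the constant field $(0,c)$. Then $Y_c$ is linear in $c$, satisfies $D\pi\,Y_c=c$, and equals $(\Lambda_i)_*(0,c)$ on $S_i$.

We claim that $Y_c$ is complete. Let $p(t)$ be the integral curve through $p_0$, so that $\pi(p(t))=\pi(p_0)+tc$, and fix $\tau>0$. Choose $i$ such that $p_0\in\OO_i$ and $\pi(p_0)+tc\in B_i$ for $|t|\le\tau$. For each $z\in\partial Z_i$, the curve
\[
 t\mapsto\Lambda_i(z,\pi(p_0)+tc),\qquad|t|\le\tau,
\]
is an integral curve contained in $S_i$. If $p(t)$ left $\OO_i$ with $|t|\le\tau$, it would meet one of these curves at the exit time. Uniqueness would then give $p_0\in S_i$, which is false. Thus $p(t)$ stays in the compact set $\overline{\OO}_i$ and exists for $|t|\le\tau$. The claim follows, and \eqref{eq:transport} gives the trivialization.
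\end{proof}

\subsection{Normal forms and assignments}
\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Suppose both assumptions hold. Lemma~\ref{lem:glue} gives a diffeomorphism $\Psi:Z\times\R^{mK}\to\EE$ with $\pi(\Psi(z,\xi))=\xi$. Hence $Z$ is contractible of dimension $n-d$. Put $X\triangleq\bx\circ\Psi$ and $U(z,\xi,v)\triangleq\widehat U(\Psi(z,\xi),v)$. Let $g$ be the $Z$-component of $W$ in the coordinates $(z,\xi)$. By \eqref{eq:W}, the remaining component is a chain of integrators with input $v$. Lemma~\ref{lem:extended} now gives both properties of Definition~\ref{def:normal}, and Lemma~\ref{lem:flows} gives completeness.

Conversely, suppose a complete global normal form of order $K$ exists. Differentiating \eqref{eq:param} along \eqref{eq:internal} expresses $u^{(k)}$ as a smooth function of $(z,j^{k+K}y)$. By properness, a bound on $|x|+|j^{k+K}y|$ confines these arguments to a compact set. This proves Assumption~\ref{ass:input}. If the output of a trajectory on $[0,\tau)$ extends smoothly to $\R$, completeness extends $z$ continuously to $[0,\tau]$. Then \eqref{eq:param} bounds $x$, which proves Assumption~\ref{ass:escape}.
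\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Along a trajectory of the feedback $u=\alpha(x)$, each input derivative is a smooth function of $x$. By Lemma~\ref{lem:extended}, the extended state is then a smooth function $\mathbf p(x)$, and
\[
 \bx(\mathbf p(x))=x,\qquad\pi(\mathbf p(x))=\omega(T(x)).
\]
Since $\pi$ is a submersion, the set
\[
 \mathcal P\triangleq\{(p,b)\in\EE\times\R^\ell:\pi(p)=\omega(b)\}
\]
is a manifold of dimension $n+\ell-d$ on which $b$ is a submersion. The map $e\triangleq(\mathbf p,T):\R^n\to\mathcal P$ has the smooth left inverse $(p,b)\mapsto\bx(p)$, so it is an embedding with closed image. This gives $\ell\ge d$. If $\ell=d$, then $e$ is also a local diffeomorphism, and $T=b\circ e$ is a submersion.

Under Assumption~\ref{ass:escape}, take any trivialization $\Psi$ of $\pi$. The map $(z,b)\mapsto(\Psi(z,\omega(b)),b)$ is a diffeomorphism of $Z\times\R^d$ onto $\mathcal P$, so $\mathcal P$ is connected. The image of $e$ is open and closed, and $e$ is therefore a diffeomorphism. In these coordinates its inverse is $\Psi_T$, which gives $T(\Psi_T(z,b))=b$. Along closed-loop trajectories $j^Ky=(\omega(b),L_A^KC(b))$, so \eqref{eq:internal} yields \eqref{eq:cascade}.
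\end{proof}

\subsection{Detectability and the regular case}
We use Wilson's theorem that the basin of attraction of an asymptotically stable equilibrium of a smooth vector field on a manifold is diffeomorphic to Euclidean space \cite[Th.~2.2]{Wilson}. Backward completeness is immaterial, since it can be arranged by multiplying the field by a positive function.

\begin{proof}[Proof of Theorem~\ref{thm:detect}]
Suppose \eqref{eq:WUD} holds. Then Assumption~\ref{ass:escape} holds, and we take the normal form constructed above. The map $X_0\triangleq X(\cdot,0)$ is a proper immersion, so $Z_0\triangleq X_0^{-1}(0)$ is finite. Along the zero dynamics $\dot z=g(z,0)$,
\[
 |X_0(z(t))|\le\beta(|X_0(z(0))|,t).
\]
By properness, every neighborhood of $Z_0$ contains a set $\{|X_0|<\epsilon\}$. Apply this to a disjoint union of small neighborhoods of the points of $Z_0$. It follows that each of these points is an asymptotically stable equilibrium and that every solution converges to one of them. Their basins are disjoint open sets covering the connected manifold $Z$. Thus $Z_0$ is a single globally asymptotically stable equilibrium. By Wilson's theorem we may take $Z=\R^{n-d}$ and $Z_0=\{0\}$.

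Let $\chi$ be smooth, zero near $-1$, and one near $0$. Let $z^*(\xi)$ be the value at time $0$ of the solution of \eqref{eq:internal} with $y=\chi r_\xi$ and $z(-1)=0$. This is a smooth function with $z^*(0)=0$. The plant state starts at zero and the output is linear in $\xi$, so \eqref{eq:WUD} gives $|X(z^*(\xi),\xi)|\le\gamma(c|\xi|)$. Replacing $z$ by $z-z^*(\xi)$ changes only the trivialization of $\pi$ and yields the bound on $X(0,\xi)$.

The continuous function $|X(z,\xi)|+|\xi|$ is proper and vanishes only at the origin. Hence there are $\alpha_1,\alpha_2\in\Kinf$ with
\begin{equation}\label{eq:sandwich}
 \alpha_1(|z|+|\xi|)\le|X(z,\xi)|+|\xi|\le\alpha_2(|z|+|\xi|).
\end{equation}
Put $\nu=\max\{N,K-1\}$ and $\mu=\|j^\nu y\|_{[0,t]}$. Then
\begin{align*}
 \alpha_1(|z(t)|)&\le\beta(\alpha_2(|z(0)|+\mu),t)+\gamma(\mu)+\mu\\
 &\le\beta(\alpha_2(2|z(0)|),t)+\beta(\alpha_2(2\mu),0)\\
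 &\qquad+\gamma(\mu)+\mu.
\end{align*}
The inequality $\alpha_1^{-1}(r+s)\le\alpha_1^{-1}(2r)+\alpha_1^{-1}(2s)$ now gives \eqref{eq:ISS}.

Conversely, a normal form with the stated properties satisfies \eqref{eq:sandwich}. With $\mu=\|j^\nu y\|_{[0,t]}$, we have $|x(t)|\le\alpha_2(|z(t)|+\mu)$ and $|z(0)|\le\alpha_1^{-1}(|x(0)|+\mu)$. Substituting these bounds in \eqref{eq:ISS} and splitting the sums as before gives \eqref{eq:WUD} with $N=\nu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regular}]
The first fact in Section~\ref{sec:regular} gives Assumption~\ref{ass:input}. It also expresses $d_0$ components of $j^{K-1}y$ as smooth functions of $x$ and the other $mK-d_0$ components. Hence $\rank M_K(0)\le mK-d_0$, that is, $d\ge d_0$. The second fact provides an output assignment of order $d_0$, so $d_0\ge d$ by Theorem~\ref{thm:product}. Thus $d=d_0$, and Theorem~\ref{thm:product} applies to every homogeneous assignment.

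Under \eqref{eq:WUD}, use the normal form of Theorem~\ref{thm:detect} and let $(\zeta,T)=\Psi_T^{-1}$. Here $\omega$ is linear, so $R(b)=X(0,\omega(b))$ has the stated bound, and $R(0)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Necessity is Corollary~\ref{cor:regular}. For sufficiency, let $\Psi:Z\times\R^d\to\R^n$ trivialize $T$, and transfer the system $\dot z=0$, $\dot b=u$, $y=b$ to $\R^n$ by $\Psi$. The result is input-affine with $\dot y=u$. It is regularly invertible with $K=1$, and its output-derivative map is $T$. If $x(0)$ is bounded, then the constant $z$ lies in a compact set. A bound on $y$ then bounds $x=\Psi(z,y)$, so the uniform state bound holds with $N=0$.
\end{proof}

\section{Consequences for Feedback Design}\label{sec:feedback}
The extended state is not a function of $x$ alone. The last assertion of Lemma~\ref{lem:extended} allows a controller to store the missing coordinates.

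\begin{proof}[Proof of Corollary~\ref{cor:feedback}]
Identify $(p,\eta)\in\EE\times\R^{mK}$ with $(x,w)\in\R^n\times\R^{2mK-d}$ as in Lemma~\ref{lem:extended}, so that $x=\bx(p)$. By \eqref{eq:W}, the $x$-component of the vector field $(W(p,v),-\eta)$ is $f(x,\widehat U(p,v))$. Let $F_{\rm c}$ be its $w$-component, and let $H_{\rm c}\triangleq\widehat U(p,v)$. The closed loop is then $\dot p=W(p,v)$, $\dot\eta=-\eta$, with output $\pi_0(p)$. Writing $p=\Psi(z,\xi)$ gives \eqref{eq:closed}.

With the stated $v$, the error $\xi-j^{K-1}y_d$ solves a Hurwitz linear equation. The output is thus the restriction of a smooth function on $\R$, and completeness gives existence on $[0,\infty)$.

Now assume \eqref{eq:WUD} and $y_d=0$, and use the coordinates of Theorem~\ref{thm:detect}. We conclude by the standard cascade argument, as in \cite[Lemma~5]{Liu}. There are $c,\lambda>0$ with $|j^\nu y(t)|\le ce^{-\lambda t}|\xi(0)|$. Estimate \eqref{eq:ISS} bounds $|z(t)|$ by
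\[
 R_0\triangleq\beta_1(|z(0)|,0)+\gamma_1(c|\xi(0)|),
\]
which gives stability of $(z,\xi,\eta)=0$. The same estimate on $[t/2,t]$ gives
\[
 |z(t)|\le\beta_1(R_0,t/2)+\gamma_1(ce^{-\lambda t/2}|\xi(0)|),
\]
which gives global convergence. At the equilibrium $x=X(0,0)=0$.
\end{proof}

Thus Assumption~\ref{ass:input} and detectability suffice for global stabilization by smooth state feedback. In comparison with \cite{Liberzon,Liu}, the regularity of the inversion algorithm is no longer needed, but the feedback is dynamic.

\section{Examples}\label{sec:examples}
\subsection{A plant whose inversion rank changes}
Consider
\begin{gather*}
 \dot x_1=x_2,\quad\dot x_2=u_1,\quad\dot x_3=x_4,\quad\dot x_4=u_2,\\
 \dot x_5=-x_5^3+x_5^2u_2,\qquad y=(x_1+x_3x_4,\ x_3),
\end{gather*}
where, in this section, subscripts on $u$ denote components. We have $\dot y_1=x_2+x_4^2+x_3u_2$ and $\dot y_2=x_4$. The coefficient matrix of $u$ has rank one for $x_3\ne0$ and rank zero for $x_3=0$. The plant is therefore not regularly invertible. Nevertheless,
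\[
 u_2=\ddot y_2,\qquad u_1=\ddot y_1-3\dot y_2\ddot y_2-y_2y_2^{(3)},
\]
so Assumption~\ref{ass:input} holds with $K=3$, and $d=4$. The states $x_1,\ldots,x_4$ are polynomials in $j^2y$ without constant term. Also $x_5\dot x_5\le-x_5^4/2$ whenever $|x_5|\ge2|\ddot y_2|$. Hence \eqref{eq:WUD} holds with $N=2$, and Theorems~\ref{thm:normal}--\ref{thm:product} apply.

\subsection{A plant that is not left invertible}
Let $\vartheta(s)\triangleq(s^2,s^3-s)^\top$, and let $J$ be the planar rotation by a right angle. With states $y,w\in\R^2$ and output $y$, consider
\[
 \dot y=w-\vartheta(u_1),\qquad\dot w=u_2J\vartheta'(u_1).
\]
From $y=0$, $w=(1,0)^\top$, both constant inputs $(\pm1,0)$ produce zero output, so no left inverse exists. However, $u_1^2\le|w-\dot y|$ and
\[
 \ddot y=u_2J\vartheta'(u_1)-\dot u_1\vartheta'(u_1),\qquad|\vartheta'|^2\ge8/9.
\]
Thus $\dot u_1$ and $u_2$ are smooth functions of $(u_1,\ddot y)$, and $|\dot u_1|\le2|\ddot y|$. Both assumptions hold with $K=2$. A normal form has $z=u_1$ and $X=(y,\dot y+\vartheta(z))$. This explains why Definition~\ref{def:normal} asks for an immersion and not an embedding.

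\subsection{The role of the highest output derivative}
The plant $\dot x_1=-x_1^3+x_1^2u$, $\dot x_2=u$, $y=x_2$ is regularly invertible with $K=1$ and satisfies \eqref{eq:WUD}. Its input vector field $G=(x_1^2,1)^\top$ is incomplete, so the completeness hypothesis of \cite{BI} fails. Suppose it had a normal form of order one with $g$ independent of $v$. Comparing coefficients of $v=u$ in $\dot x$ would give $D_\xi X=G\circ X$. The curves $\xi\mapsto X(z,\xi)$ would then be complete integral curves of $G$ through every state. Hence the dependence of \eqref{eq:internal} on $y^{(K)}$ cannot be removed in general.

\subsection{Sections, bundles, and fibers}
A global section does not imply a bundle structure. Broughton's polynomial $h(x)=x_1+x_1^2x_2$ \cite{Broughton} has no critical points, and it is the output-derivative map of the regularly invertible plant $\dot x=u\nabla h/|\nabla h|^2$, $y=h(x)$. It has the properly embedded section $b\mapsto(b,0)$. Yet $h^{-1}(0)$ has three components and $h^{-1}(1)$ has two.

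Without detectability the fiber need not be Euclidean. Stallings proved that a product of two contractible manifolds of positive dimension is diffeomorphic to Euclidean space when its dimension is at least five \cite{Stallings}. Let $Z$ be Whitehead's contractible three-manifold, which is not homeomorphic to $\R^3$ \cite{Whitehead}. Proposition~\ref{prop:sharp} gives a plant on $\R^5\cong Z\times\R^2$ that satisfies Assumptions~1--3 of \cite{Liu} and whose output-derivative map has fiber $Z$. No map $\zeta$ as in Corollary~\ref{cor:regular} exists for this plant.

Finally, Appendix~\ref{app:strict} gives a regularly invertible plant that satisfies Assumption~\ref{ass:escape} and violates the uniform state bound for every $N$.

\section{Conclusion}
For smooth square plants, bounds on the input derivatives with a fixed loss of order, together with the absence of escape under smooth outputs, are equivalent to a complete global normal form. For regularly invertible plants without such escape, this upgrades the global section of \cite{Liu} to a trivialization, and detectability makes the fiber Euclidean. The internal coordinates come from a partition of unity, so the results establish existence and give no closed formula. The bound on $u$ alone cannot replace Assumption~\ref{ass:input} in general, as the static relation $y=u^3$ shows. We have not determined whether it can do so for input-affine plants.

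\appendices
\section{Proof of Lemma~\ref{lem:rank}}\label{app:rank}
\subsection{Polynomial dependence on the order}
Put $H_{i,j}\triangleq D_{u_j}h_i$, which vanishes for $i<j$. For $j\ge1$, the definition of $\DD$ gives $D_{u_j}\DD=\DD D_{u_j}+D_{u_{j-1}}$. Hence
\begin{equation}\label{eq:pascal}
 H_{i+1,j}=\DD H_{i,j}+H_{i,j-1},\qquad i\ge0,\ j\ge1.
\end{equation}
With $P_l(j)\triangleq H_{j+l,j}$ and $P_{-1}\triangleq0$, summation of \eqref{eq:pascal} yields
\[
 P_l(j)=D_{u_0}h_l+\sum_{i=1}^j\DD P_{l-1}(i).
\]
By induction, $P_l(j)$ is a polynomial in $j$ of degree at most $l$, and its coefficients are smooth functions of $(x,u_0,\ldots,u_l)$. For $i\ge l$, block $(i,l)$ of $M_s(j)$ is $P_{i-l}(j+l)$. This proves the first statement of (i). If $j\ge s$, the Jacobian $M_s(j)$ does not depend on $(u_j,\ldots,u_{j+s-1})$, which proves the second.

\subsection{Constant rank}
Call an index $j\ge0$ \emph{recoverable} if, on each compact set of arguments $(x,u_0,\ldots,u_K)$, there is a constant $c$ such that
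\begin{equation}\label{eq:recover}
 |\delta_0|\le c\,|M_{K+1}(j)\delta|\quad\text{for all }\delta\in\R^{m(K+1)}.
\end{equation}

\emph{Step 1: Every $j\ge K+1$ is recoverable.} Fix a compact set of arguments. Put $u_i=0$ for $K<i<j$ and $(u_j,\ldots,u_{j+K})=\delta$. The functions $h_0,\ldots,h_{j-1}$ do not depend on $\delta$. By (i), $\col(h_j,\ldots,h_{j+K})$ equals its value at $\delta=0$ plus $M_{K+1}(j)\delta$. Thus $|M_{K+1}(j)\delta|\le1$ bounds $x,h_0,\ldots,h_{j+K}$ uniformly. Assumption~\ref{ass:input} with $k=j$ then bounds $\delta_0=u_j$. Scaling $\delta$ gives \eqref{eq:recover}.

In Steps 2 and 3, let $j_0$ be an index such that every $j\ge j_0$ is recoverable. Let $\kappa_s$ denote the corank of $M_s(j_0)$.

\emph{Step 2: At each point, $\kappa_s$ is independent of $s\ge K$.} Let $s>K$ and $0\le i<s-K$. Block rows $i,\ldots,i+K$ of $M_s(j_0)\delta$ equal $M_{K+1}(j_0+i)\col(\delta_i,\ldots,\delta_{i+K})$ plus terms linear in $\delta_0,\ldots,\delta_{i-1}$. Induction on $i$ therefore gives
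\begin{equation}\label{eq:forward}
 |\col(\delta_0,\ldots,\delta_{s-K-1})|\le c\,|M_s(j_0)\delta|,
\end{equation}
with $c$ uniform on compact sets. A kernel vector is thus supported in the last $K$ blocks, and
\begin{equation}\label{eq:corner}
 \kappa_s=\dim\ker M_K(j_0+s-K),\qquad s\ge K.
\end{equation}
The sequence $\kappa_s$ is nondecreasing, because a left null vector of $M_s(j_0)$ padded with zeros is a left null vector of $M_{s+1}(j_0)$. On the other hand, at a fixed point, $M_K(j)$ is a polynomial matrix in $j$. It has its largest rank for all but finitely many $j$. By \eqref{eq:corner}, the sequence $(\kappa_s)_{s\ge K}$ eventually equals its minimum. It is therefore constant. Denote its value by $\kappa$, a function of $(x,u_0,\ldots,u_{K-1})$.

\emph{Step 3: The function $\kappa$ is constant.} As the corank of a continuous matrix, $\kappa$ is upper semicontinuous. To prove lower semicontinuity, abbreviate $M_s=M_s(j_0)$ and set $u_K,\ldots,u_{2K-1}$ to zero. Let $\Pi:\R^{2mK}\to\R^{mK}$ select the first $K$ blocks, so that $\Pi M_{2K}=M_K\Pi$. For any matrix $L$ with $LM_{2K}=\Pi$, we claim that
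\begin{equation}\label{eq:rankS}
 \rank(\Pi-M_KL)=\kappa.
\end{equation}
Indeed, $(\Pi-M_KL)M_{2K}=0$, so the rank is at most $\kappa_{2K}$. The sum of $\Pi-M_KL$ and $M_KL$ is onto, so the rank is at least $\kappa_K$. Step 2 gives \eqref{eq:rankS}.

By \eqref{eq:forward} with $s=2K$, the matrix $L$ can be chosen with locally bounded norm. Take any convergent sequence of points, and pass to a subsequence along which $\kappa$ tends to its lower limit and the matrices $L$ converge. The limit matrix satisfies $LM_{2K}=\Pi$ at the limit point. Since rank is lower semicontinuous, \eqref{eq:rankS} shows that $\kappa$ is lower semicontinuous. Thus $\kappa$ is continuous and integer valued on a connected space, and so it is constant.

\emph{Step 4: Every $j\ge0$ is recoverable.} Steps 1--3 with $j_0=K+1$ show that $M_{K+1}(j_0)$ has constant rank and that its kernel vectors have $\delta_0=0$. Let $\Pi_0$ select the first block. The matrix
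\[
 \bigl(E_0(j_0),\ldots,E_K(j_0)\bigr)\triangleq\Pi_0M_{K+1}(j_0)^+
\]
is smooth, and its product with $M_{K+1}(j_0)$ is $\Pi_0$. Equivalently, for $j=j_0$,
\begin{equation}\label{eq:leftfactor}
 \sum_{i=0}^KE_i(j)H_{j+i,j+l}=\begin{cases}I_m,&l=0,\\0,&l\ge1,\end{cases}
\end{equation}
where the cases $l>K$ hold by triangularity. For $j\ge j_0$, define
\[
 E_i(j+1)\triangleq E_i(j)+\DD E_{i+1}(j),\qquad E_{K+1}\triangleq0.
\]
By \eqref{eq:pascal}, the product rule, and $H_{j,j+l+1}=0$,
\begin{align*}
 &\sum_{i=0}^KE_i(j+1)H_{j+1+i,j+1+l}\\
 &\quad=\sum_{i=0}^KE_i(j)H_{j+i,j+l}+\DD\sum_{i=0}^KE_i(j)H_{j+i,j+l+1}.
\end{align*}
If \eqref{eq:leftfactor} holds at $j$, the last sum vanishes identically. Hence \eqref{eq:leftfactor} holds for all $j\ge j_0$.

Downward induction on $i$ shows that $E_i(j)$ is a polynomial in $j$ whose coefficients are smooth functions of finitely many variables. The identity
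\[
 \bigl(E_0(j),\ldots,E_K(j)\bigr)M_{K+1}(j)=\Pi_0
\]
is thus a polynomial identity valid for infinitely many $j$. It therefore holds for all $j\ge0$. Setting the variables $u_i$, $i>K$, to zero gives a continuous left factor, and \eqref{eq:recover} follows.

We may now apply Steps 2 and 3 with $j_0=0$. Let $d$ be the resulting constant. The corank statements of (ii) follow from these steps and \eqref{eq:corner}. The kernel statement is \eqref{eq:recover} with $j=0$.\hfill$\square$

\begin{remark}\label{rem:finite}
Only the bounds with $k\le k_*\triangleq2K+mK(K-1)/2$ are needed in Assumption~\ref{ass:input}. They make the indices $K+1,\ldots,k_*$ recoverable, which gives \eqref{eq:forward} and \eqref{eq:corner} with $j_0=K+1$ for $s\le k_*$. Each minor of $M_K(j)$ has degree at most $mK(K-1)/2$, so the largest rank is attained in \eqref{eq:corner} for some $s$ with $2K\le s\le k_*$. Hence $\kappa_K=\cdots=\kappa_{2K}$, which is all that Step 3 and the start of Step 4 require. Section~\ref{sec:extended} uses the bounds directly only for $k<K$.
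\end{remark}

\section{Absence of Escape Without a Uniform Bound}\label{app:strict}
Let $\phi,\psi\ge0$ be smooth functions with integral one, compactly supported in $(-1,-\frac34)$ and $(-\frac34,-\frac12)$, respectively. For $k\ge1$ put
\[
 \phi_k(\theta)\triangleq\phi(2^k\theta)\cos(4^k\theta),\qquad\psi_k(\theta)\triangleq\psi(2^k\theta).
\]
The supports of $\phi_1,\psi_1,\phi_2,\psi_2,\ldots$ lie in disjoint intervals that follow one another and accumulate at $0$. Let $\chi:\R\to[0,1]$ be smooth, zero on $(-\infty,-1]$, and one on $[0,\infty)$. With state $(\theta,\lambda,w,z,y)\in\R^5$ and output $y$, consider
\begin{gather*}
 \dot\theta=1,\qquad\dot\lambda=0,\qquad\dot y=u,\\
 \dot w=\sum_{k\ge1}\chi(z-k)2^{\lambda k}\phi_k(\theta)\,y,\\
 \dot z=\sum_{k\ge1}\chi(z-k)\psi_k(\theta)\,w.
\end{gather*}
The sums are locally finite in $z$. The plant is therefore smooth, and it is regularly invertible with $K=1$.

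\emph{Assumption~\ref{ass:escape} holds.} On any bounded range of $\theta$ that stays away from $0$, only finitely many terms occur, and $w,z$ remain bounded. For $\theta\ge0$ they are constant. Escape could thus occur only as $\theta\uparrow0$. Regard the smoothly extended output as a function of $\theta$. Repeated integration by parts gives, for every $L$,
\begin{align*}
 \int\phi_k(\theta)y(\theta)\,d\theta
 &=2^{-k}\!\int\phi(s)y(2^{-k}s)\cos(2^ks)\,ds\\
 &=O(2^{-Lk}).
\end{align*}
Since $z$ is constant while $\phi_k$ acts, the net changes of $w$ across these intervals are summable. Hence $w$ is bounded on the supports of the $\psi_k$. As $\int\psi_k=2^{-k}$, the state $z$ is bounded. Only finitely many terms are then active, and $w$ is bounded as well.

\emph{The uniform state bound fails.} Fix $N$, and start from $(\theta,\lambda,w,z,y)=(-1,2N+2,0,1,0)$. The number
\[
 c_0\triangleq\inf_{k\ge1}\int\phi(s)^2\cos^2(2^ks)\,ds
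\]
is positive, because the integrals are positive and converge to $\frac12\int\phi^2$. For $l\ge1$, choose the input that produces
\[
 y=c_0^{-1}\sum_{k=1}^l4^{-Nk}\phi_k(\theta).
\]
The supports are disjoint, so $|j^Ny|$ has a bound independent of $l$. Suppose $k\le l$, and $z\ge k$, $w\ge0$ just before $\phi_k$ acts. Across that interval $w$ increases by at least $2^{(2N+2)k}4^{-Nk}2^{-k}=2^k$. Across the interval of $\psi_k$, the state $z$ then increases by at least one. By induction, $z\ge l+1$ at some time $t<1$. Since $l$ is arbitrary, no uniform state bound of order $N$ exists.

\end{document}
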